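# A Cube-Root Law for Equilibria with Strategic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapron and Samieefar introduced constrained $\delta$-far equilibria of bi-matrix games, in which a player's strategy and all of that player's deviations must stay at statistical distance at least $\delta$ from the opponent's strategy. They showed that for $\delta=1$, arbitrarily accurate equilibria always exist. We study how this guarantee degrades when an overlap $\eta=1-\delta$ is allowed. Every $n\times n$ game with payoffs in $[0,1]$ has such an equilibrium with additive error $O((\eta\log^2 n)^{1/3})$. Our main result is that the exponent $1/3$ is optimal: as $\eta\to0$, there are games with $\eta^{-O(1)}$ strategies in which error $\eta^{1/3+o(1)}$ is unavoidable. These two bounds also hold for restricted disjoint equilibria, in which every positive probability exceeds $\eta$. For each fixed $\delta\in(0,1)$, constant error is unavoidable in large games, even symmetric constant-sum ones. All results are unconditional.

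## 1 Introduction

When the strategies open to one player depend on the choices of another, the natural solution concept is the constrained (social) equilibrium of Debreu [4]. Existence theorems for this concept generally need convexity. Without convexity, one must first ask how much approximation error is needed for a solution to exist at all.

### 1.1 Equilibrium With Farness Constraints

Kapron and Samieefar [11] proposed a simple non-convex constraint. Two players draw on one set of pure strategies, and their mixed strategies must be at statistical distance at least $\delta$. For $\delta=1$, they prove that every game has an $\epsilon$-approximate constrained equilibrium for every $\epsilon>0$. One player simply blocks the opponent's alternatives by giving each of them a tiny probability.

If an overlap $\eta=1-\delta$ is permitted, blocking a strategy takes probability more than $\eta$. The same is true of the restricted disjoint equilibria of [11], where probabilities in $(0,\eta]$ are forbidden. The blocking argument then gives error $O(\eta n)$, which says nothing once $\eta\ge1/n$. We ask how far this guarantee can be improved.

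### 1.2 Main Results

Informally, we prove the following for payoffs in $[0,1]$.

- Error $O((\eta\log^2n)^{1/3})$ always suffices.
- Error $\eta^{1/3+o(1)}$ can be necessary, once $n$ exceeds a fixed polynomial in $1/\eta$.
- For $\delta\ge1/2$, constant error can be necessary once $\eta$ exceeds a constant multiple of $1/\log n$.

Thus the exponent of $\eta$ is exactly $1/3$, and the overlap at which accurate equilibria can disappear is inverse polylogarithmic in $n$.

### 1.3 Related Work

Existence and complexity under convex constraints are treated in [14, 15], and existence under playerwise concave constraints in [10]. For farness constraints, the closest work is [11]. Besides the blocking argument, it shows that exact equilibria can fail to exist. It also derives error $6\eta$ under an assumption on diagonally modified games. Appendix B shows that this assumption never holds when $\delta>0$, so there is no conflict with our lower bounds. We know of no earlier matching bounds for either notion.

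Several of our tools come from elsewhere. The upper bound combines sampling [1, 12] with Erdős's random two-coloring argument [5]. The subset strategies in Theorem 3.5 follow Althöfer [1].

In the main construction, we represent a cube by scaled Hadamard vectors and let the opponent punish departures from it. Golowich [8] uses this device to prove running-time lower bounds for Nash equilibrium. Encoding the vertices of a path by an error-correcting code follows Rubinstein [16], and our linear tests are in the spirit of linear programming decoding [6]. Our graph is oriented by the involution principle [7], and probability is balanced between groups of strategies by a gadget of the kind used in [3].

## 2 Preliminaries

A *bi-matrix game* is a pair $R,C\in[0,1]^{n\times n}$ with $n\ge2$. Both players have strategy set $[n]$. Mixed strategies $x,y$ give payoffs $x^TRy$ and $x^TCy$. Their *overlap* is
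$$\operatorname{ov}(x,y)=\sum_i\min(x_i,y_i)=1-\tfrac12\|x-y\|_1 .$$
Throughout, $\delta\in(0,1)$ and $\eta=1-\delta$. For $u,v\in\mathbb R^M$, we write $\langle u,v\rangle=\frac1M\sum_g u_gv_g$.

We use the following standard facts [13].

1. For every $\ell$ there is a binary linear code of dimension $\ell$, length $4\ell$ and relative distance at least $1/8$ (Gilbert–Varshamov). We take it to be systematic, so that the message is part of the codeword.
2. Its $d$-th tensor power consists of the $d$-dimensional arrays whose axis-parallel lines are all codewords. This code is systematic, with dimension $\ell^d$ and relative distance at least $8^{-d}$.
3. Let $M$ be a power of $4$, and index coordinates by $g\in\mathbb F_2^{\log_2M}$. The vectors $h_u(g)=(-1)^{u\cdot g}$ form an orthonormal basis. So do the vectors $h'_u(g)=(-1)^{u\cdot g+g_1g_2+g_3g_4+\cdots}$, and $|\langle h_u,h'_v\rangle|=M^{-1/2}$ for all $u,v$.

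Put $P_1=\{\pm\sqrt M h_u\}$ and $P_2=\{\pm\sqrt M h'_u\}$. By Cauchy–Schwarz, the convex hull of each contains $[-1,1]^M$. Moreover, $|\langle\zeta,\zeta'\rangle|=\sqrt M$ for $\zeta\in P_1$ and $\zeta'\in P_2$.

## 3 Equilibria with Strategic Constraints

### 3.1 Problem Definitions

The following two notions are from [11].

**Definition 3.1.** A profile $(x,y)$ is an *$\epsilon$-constrained $\delta$-far equilibrium* if $\operatorname{ov}(x,y)\le\eta$ and neither player gains more than $\epsilon$ by a deviation that keeps the overlap at most $\eta$. We write $E(n,\delta)$ for the infimum of those $\epsilon$ for which every $n\times n$ game has one.

**Definition 3.2.** A profile is an *$(\eta,\epsilon)$-restricted disjoint equilibrium* if the supports are disjoint, every positive probability exceeds $\eta$, and neither player gains more than $\epsilon$ by deviating to a strategy outside the opponent's support.

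A pure strategy is *available* to a player if the opponent gives it probability at most $\eta$. These are exactly the pure deviations allowed by Definition 3.1. Among $\lceil1/\eta\rceil$ copies of a strategy, one is always available.

**Lemma 3.3.**

(a) If $\operatorname{ov}(x,y)\le\eta$, each player puts total probability at most $\eta$ on unavailable strategies.

(b) An $(\eta,\epsilon)$-restricted disjoint equilibrium is an $(\epsilon+\eta)$-constrained $\delta$-far equilibrium.

(c) In an $\epsilon$-constrained $\delta$-far equilibrium, let $U^*$ be the best payoff of an available row. Then $\sum_i x_i\,(U^*-(Ry)_i)^+\le\epsilon+\eta$. The same holds for columns.

*Proof.* If $y_i>\eta$, then $\min(x_i,y_i)\le\eta$ forces $\min(x_i,y_i)=x_i$. Summing gives (a). Part (b) follows by applying (a) to deviations. For (c), the sum without positive parts is at most $\epsilon$, and its negative terms total at least $-\eta$ by (a). ∎

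### 3.2 Main Theorems

**Theorem 3.4.** Every $n\times n$ game has an $(\eta,\epsilon)$-restricted disjoint equilibrium with $\epsilon=O((\eta\log^2n)^{1/3})$. Hence $E(n,\delta)=O((\eta\log^2n)^{1/3})$.

**Theorem 3.5.** Let $m=\lceil8/(\delta\eta)\rceil$ and $n\ge m+2^m\lceil1/\eta\rceil$. Some symmetric constant-sum $n\times n$ game has no $(\delta^2/200)$-constrained $\delta$-far equilibrium.

**Theorem 3.6.** There is an absolute constant $c$ such that, for all sufficiently small $\eta$ and all $n\ge\eta^{-c}$, some $n\times n$ game has no $\epsilon$-constrained $\delta$-far equilibrium with
$$\epsilon=\eta^{\,1/3+c/\log\log(1/\eta)}.$$

Together with Lemma 3.3(b), Theorems 3.4 and 3.6 give the following.

**Corollary 3.7.** If $\eta\to0$, $n\ge\eta^{-c}$ and $\log n=\eta^{-o(1)}$, then $E(n,\delta)=\eta^{1/3+o(1)}$. In particular, this holds for $\eta=n^{-\alpha}$ with any fixed $0<\alpha\le1/c$. The same estimate holds for the error needed to guarantee a restricted disjoint equilibrium.

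### 3.3 Technical Overview

For the upper bound, we divide the strategies between the players at random. At accuracy $\gamma$, only $O(\gamma^{-2}\log^2n)$ strategies then need to be blocked, at cost $O(\eta)$ each. Balancing the two errors gives the cube root.

The lower bound must defeat every way of dividing the strategies. Our game has $m\approx\eta^{-2/3}$ contested strategies, and any candidate equilibrium divides them into sets $A$ and $B$. The other strategies make the players follow a path in an exponentially large graph. Along the path, they learn the division and find which player holds the majority. At its end, that player is penalized for using contested strategies, but must still keep blocking more than $m/2$ of them. This costs $\Omega(m\eta)$.

There are two difficulties. First, the penalty prevents that player from verifying the division, which could create spurious endpoints. The second half of the graph removes this dependence by inclusion–exclusion. Second, a game of polynomial size must store a vertex with every bit correct, at error $m^{-1/2-o(1)}$. We achieve this with linear inequalities for a tensor code.

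## 4 Proofs of Main Theorems

### 4.1 Existence of Equilibria and Theorem 3.4

*Proof.* Let $\gamma=(\eta\ln^2n)^{1/3}$, $q=\lceil\gamma^{-2}\ln(4n)\rceil$ and $k=\lceil q\log_2n\rceil+2$. Two distinct pure strategies form an equilibrium with error $1$, so we may assume $\gamma<1$. Then $\eta k=O(\gamma)$, so we may also assume $\eta k\le1/4$.

Call a mixed strategy *sparse* if its probabilities are multiples of $1/q$. There are at most $n^q$ of these. For each sparse $y$, fix a set $\operatorname{Top}(y)$ of $\min(k,n)$ best rows against $y$. Define sets of best columns $\operatorname{Top}'(x)$ similarly.

There is a partition $[n]=A\cup B$ such that $A$ meets every $\operatorname{Top}(y)$ and $B$ meets every $\operatorname{Top}'(x)$. This is trivial if $k>n$. Otherwise a random partition fails with probability at most $2n^q2^{-k}\le1/2$.

Take a Nash equilibrium $(x^*,y^*)$ of the subgame $A\times B$. By sampling and Hoeffding's inequality, there are sparse $x,y$, supported within the supports of $x^*,y^*$, with
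$$\|R(y-y^*)\|_\infty\le\gamma,\qquad \|C^T(x-x^*)\|_\infty\le\gamma .$$
Hence $x^TRy\ge\max_{i\in A}(Ry)_i-2\gamma$. Let $F=\operatorname{Top}(y)\cap B$. Since $A$ meets $\operatorname{Top}(y)$, every row $i\notin F$ satisfies $(Ry)_i\le x^TRy+2\gamma$.

Put $y'=(1-2\eta|F|)y+2\eta\mathbf 1_F$, and define $x'$ symmetrically. Their supports lie in $B$ and $A$, respectively. Every positive probability is at least $\min(2\eta,1/(2q))=2\eta$. Each strategy has moved by statistical distance at most $2\eta k$, and $F$ is now blocked. A permitted deviation therefore gains at most $2\gamma+6\eta k=O(\gamma)$. Lemma 3.3(b) gives the bound on $E(n,\delta)$. ∎

### 4.2 Fixed Distance and Theorem 3.5

*Proof.* The strategies are the elements of $[m]$ and at least $\lceil1/\eta\rceil$ copies of each subset $S\subseteq[m]$. Define a skew-symmetric matrix by
$$G(S,j)=-G(j,S)=\mathbf 1[j\in S]-|S|/m-\delta/4,$$
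with all other entries zero. Let $R=\frac12+\frac25G$ and $C=R^T$.

Suppose $(x,y)$ is a $(\delta^2/200)$-constrained $\delta$-far equilibrium. Let $\alpha(y)$ be the best $G$-payoff of a strategy available against $y$. Adding the two equilibrium conditions gives $\alpha(x)+\alpha(y)\le\delta^2/40$.

Let $t$ be the probability that $y$ gives to subsets, and let $u$ be uniform on $[m]$. Fewer than $1/\eta$ elements are unavailable. The uniform distribution on the available elements is therefore within statistical distance $\delta/8$ of $u$, and it earns at least $t\delta/8$ against $y$. So $\alpha(y)\ge t\delta/8\ge0$, and likewise $\alpha(x)\ge0$. It follows that $\alpha(y)\le\delta^2/40$ and $t\le\delta/5$.

An available copy of $S=\{j:y_j>1/m\}$ shows that $y(S)-|S|/m\le\delta/4+\delta^2/40$. Thus
$$\tfrac12\|y-u\|_1=t+y(S)-|S|/m<\delta/2 .$$
The same holds for $x$, so $x$ and $y$ are not $\delta$-far. This is a contradiction. ∎

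### 4.3 The Cube-Root Lower Bound and Theorem 3.6

Let $m$ be an odd integer within $2$ of $\eta^{-2/3}$. All asymptotics are as $\eta\to0$.

#### 4.3.1 The Graph

A vertex is a pair $(t,w)$, where $t\in\{-1,\dots,2m+1\}$ is its *layer* and $w\in\{*,a,b,a',b'\}^m$. A letter $a$ or $a'$ in position $j$ makes the *$A$-claim* "$j\in A$". A letter $b$ or $b'$ makes the *$B$-claim* "$j\in B$". Primed letters are *marked*. Edges are grouped into *steps*.

1. Layers $-1$ and $0$ contain only the word $*^m$. Step $0$ joins these two vertices.
2. For $j\in[m]$, layer $j$ contains the words whose first $j$ letters lie in $\{a,b\}$ and whose other letters are $*$. Step $j$ joins $(j-1,w)$ to $(j,w[j\leftarrow a])$ and to $(j,w[j\leftarrow b])$.
3. For a word of layer $m$, let $X$ be its majority letter and $Y$ the other letter. For $j\in[m]$, layer $t=m+j$ contains the words obtained from layer $m$ by replacing each $Y$ among the first $j$ letters by $*$ or $X'$. If $w_j=X$, step $t$ joins $(t-1,w)$ to $(t,w)$. If $w_j=Y$, it joins $(t,w[j\leftarrow *])$ to both $(t-1,w)$ and $(t,w[j\leftarrow X'])$.
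4. Layer $2m+1$ is a copy of layer $2m$. Step $2m+1$ joins each word to its copy.

At a vertex of layer $t$ with an even number of marks, the edges of step $t$ enter and those of step $t+1$ leave. With an odd number of marks, the directions are reversed. This is consistent: an edge either joins consecutive layers and preserves the marks, or stays within the layer of its step and changes one mark.

The *parity* of a vertex is that of $t$ plus its number of marks. Every edge joins opposite parities. The vertex of layer $-1$ is the *origin*, and its only edge is $e_0$. Vertices of layer $2m+1$ are *leaves*. An edge makes the claims of both its ends. It is an *$A$-edge* if its ends differ by an $A$-claim. The following properties are immediate from the construction.

**(G1)** Consider either the entering or the leaving edges at a vertex $v$. There are three possibilities:

- There is one such edge, and its other end makes no claim beyond those of $v$.
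- There are two, and their other ends add the claims $j\in A$ and $j\in B$ respectively, for the same $j$.
- There is none. This happens only for edges entering the origin, or at a leaf.

**(G2)** A leaf has one edge, whose two ends make the same claims. There are more than $m/2$ of these claims. They are either all $A$-claims (an *$A$-leaf*) or all $B$-claims (a *$B$-leaf*).

The *color* of a vertex records its parity and whether it is an $A$-leaf, a $B$-leaf or neither. The color of an edge records the parity of its tail, whether it is an $A$-edge, and whether it is $e_0$, the edge at an $A$-leaf, the edge at a $B$-leaf or none of these. There are $O(1)$ colors. By (G1), an edge is determined by its color and either end.

We encode a vertex by one *block* in $\{\pm1\}^M$, and an edge by the blocks of its even and odd ends. Encoded vertices and edges are *states*. The *defect* of a block $z\in[-1,1]^M$ is $\frac1M\sum_g(1-|z_g|)$.

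**Lemma 4.1.** There are a power of four $M$ with $m\le M\le m^{1+O(1/\log\log m)}$, a number $\Lambda\le m^{O(1/\log\log m)}$ tending to infinity, and an encoding with these properties.

(a) Distinct vertices satisfy $\langle u,v\rangle\le1-1/\Lambda$.

(b) Each claim has a coordinate that equals $-1$ exactly when the vertex makes that claim.

(c) Each color has a system of $m^{O(1)}$ inequalities $\beta\cdot z\le\beta_0$, with $\|\beta\|_1+|\beta_0|\le2$, satisfied by all its states. The system includes $\pm z_g\le1$.

(d) Suppose that $z$ has entries in $[-1,1]$ and satisfies this system up to error $\xi$. If some block of $z$ has defect $f$ with $f+\xi\le\Lambda^{-2}$, then $\|z-u\|_\infty\le\Lambda(f+\xi)$ for a state $u$ of that color.

*Proof.* See Appendix A. ∎

#### 4.3.2 The Game

Set
$$\sigma=\Lambda^{-3},\quad\kappa=\Lambda^{-4},\quad\tau=\Lambda^{-12},\quad\rho=\Lambda^{-24},\quad\Delta=1000\sqrt M/\rho,\quad\epsilon=\rho^3/\Delta .$$
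Then $\epsilon\ge\eta^{1/3+O(1/\log\log(1/\eta))}$. Also $\epsilon=o(m\eta)$, $\eta\le\epsilon$ and $m\eta\le\rho^2$.

Each player has *controls* and *tests*. A control is a tuple consisting of a move, some flags and a balance bit. For the column player it also contains an alarm. The payoff of a control is the sum of the terms below, and any term not specified is zero.

**Moves.** A row move is either *rest* or a pair $(k,\zeta)$, where $k$ is an edge color and $\zeta\in P_1\times P_1$. As an exception, the only move with the color of $e_0$ has $\zeta=e_0$. A column move is either *reset* or a pair $(k',\zeta')$, where $k'$ is a vertex color and $\zeta'\in P_2$.

The *match* $K$ between $(k,\zeta)$ and $(k',\zeta')$ is the inner product of $\zeta'$ with the block of $\zeta$ that has the parity of $k'$. Against reset, $K=1$ for $e_0$ and $K=0$ for every other move. Against rest, $K=0$.

Against a control, a move earns its *objective*:

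- Rest earns $1-\sigma$, and reset earns $1/2$.
- A row move $(k,\zeta)$ earns $K$, plus $\kappa$ if $k$ is an $A$-edge color, plus $2\kappa$ if the column color has the parity of the *start* of $k$.
- A column move $(k',\zeta')$ earns $K$, plus $2\kappa$ if $k'$ has the parity of the *finish* of the row color.

Start and finish mean tail and head if the opponent's gear flag is on, and head and tail otherwise. The $\kappa$-terms are *bonuses*. In addition, a column move other than reset loses $\Delta$ if the row player's fuse flag is on.

**Flags.** Each flag watches an event $W$ concerning the opponent's control and has a threshold $\theta$. When on, it earns $\Delta(\mathbf 1_W-\theta)$ against a control.

| Owner | Flag | Event watched | Threshold |
|---|---|---|---|
| column | gear | the row move is not rest | 3/4 |
| row | gear | the column gear is on | 1/2 |
| row | switch | the column move has a $B$-leaf color | 1/4 |
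| column | switch | the row move has an $A$-leaf color | 1/4 |
| row | fuse | the alarm is not silent | 1/2 |

**Alarm.** The alarm is either silent, earning $0$, or a triple $(k,g,\pm)$. Against a row control, the triple earns $\pm\zeta_g\mathbf 1[\text{the row color is }k]-2$.

**Tests.** A test is a function $T$ of the opponent's move, and it vanishes on rest and reset.

- The *private* tests are the null test $T=0$ and the functions $\mathbf 1[\text{the color is }k]\,(\beta\cdot\zeta-\beta_0)$, for all colors $k$ of the opponent and all their inequalities.
- For each $j\in[m]$ there is a *core* test. It sums $(1-\zeta_g)/2$ over the opponent's blocks. Here $g$ is the coordinate of "$j\in A$" when the column player tests, and of "$j\in B$" when the row player tests.

When a test meets a control, the control loses $T/\rho$ and the test earns $T$. A core test also loses $\Delta$ if that control's switch is on.

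**Balance.** When on, the balance bit earns $\Delta(\mathbf 1[\text{the opponent plays a control}]-1/2)$. The terms so far total at most $10\Delta$ in absolute value. Finally, every control receives $30\Delta$, and a test receives $300\Delta$ against a control whose balance bit is on.

The common strategy set consists of $[m]$ and at least $\lceil1/\eta\rceil$ copies of each control and private test of each player. Either player plays $j\in[m]$ as their own core test $j$. A player who uses a copy belonging to the opponent receives $-30\Delta$. Such a play counts as neither a control nor a test.

This requires $\eta^{-O(1)}$ strategies, and further copies give any larger $n$. We rescale the payoffs affinely from $[-30\Delta,310\Delta]$ to $[0,1]$, but use the unscaled payoffs in the analysis.

#### 4.3.3 Essential Lemmas for Theorem 3.6

Suppose that $(x,y)$ is an $\epsilon$-constrained $\delta$-far equilibrium. In unscaled units, the bound in Lemma 3.3(c) is $O(\rho^3)$. Every control and private test has an available copy.

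**Lemma 4.2.** Each player uses controls with probability in $[0.4,0.6]$, and the opponent's copies with probability $o(1)$.

*Proof.* The opponent's copies are worse than any control by $\Omega(\Delta)$, which proves the second assertion.

Suppose a player uses controls with probability below $0.4$. The opponent then has the balance bit on with probability $o(1)$. The player's tests earn at most $11\Delta$ and controls earn at least $20\Delta$. So controls have probability $1-o(1)$, a contradiction.

Now suppose the probability exceeds $0.6$. By the bound just proved, the opponent plays a control with the balance bit on with probability at least $0.39$. The null test then earns over $100\Delta$, while controls earn at most $40\Delta$. This is again a contradiction. ∎

From now on, the components of controls are conditioned on a control being played, and tests on a test being played. Components enter additively and can be changed separately, so each has expected regret at most $\rho^2$. The same bound holds for the choice among available tests.

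In particular, if a watched event has probability at least $\theta+1/20$, its flag is on except with probability $O(\rho^2/\Delta)$. We then call the flag *set*. If the event has probability at most $\theta-1/20$, the flag is off except with probability $O(\rho^2/\Delta)$, and we call it *clear*.

Divide payoffs by the opponent's probability of playing a control. A move then earns its objective, less any fuse loss, less $\lambda/\rho$ times the expected test value, where $\lambda\in[1/2,2]$.

Define
$$A=\{j\in[m]:y_j\le\eta\},\qquad B=[m]\setminus A .$$
Strategies in $A$ are available to the row player. By Lemma 3.3(a), strategies in $B$ are available to the column player. Every claim is now true or false.

An edge is *legal* if its $A$-claims are true. A vertex is *legal* if its $B$-claims are true. Let $\mathrm{OPT}_1$ be the best expected objective among rest and the legal edges. Let $\mathrm{OPT}_2$ be the best among reset and the legal vertices. For a color $k$, let $p_k$ be its probability and $z_k$ the conditional mean of its vector.

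**Lemma 4.3.**

(a) Every private test has expected value $O(\rho)$ or less.

(b) If a player's switch is clear, the same holds for every core test available to the opponent.

(c) The average objective of player $i$ is at least $\mathrm{OPT}_i-O(\rho)$.

*Proof.* Let $V_i\ge0$ be the largest expected value of a private test against player $i$. Let $\bar T_i$ be the expected value of the test actually played against that player, so $\bar T_i\ge V_i-\rho^2$. Put $N_i=\max_kp_k\|z_k\|_\infty$, taken over the colors of player $i$. The inequalities $\pm z_g\le1$ give $N_i\le1+V_i$.

Average objectives are at most $O(1+N_1N_2)$. Comparing with rest or reset gives
$$V_i-\rho^2\le\bar T_i\le O\big(\rho(1+N_1N_2)\big).\tag{1}$$

Suppose $N_1\ge3$. Then the alarm is silent with probability at most $\rho^2$, so the fuse is set. Every other column move is then worse than reset by at least $\Delta/2$. These moves have total probability $O(\rho^2/\Delta)$, so $N_2\le1$. But now (1) gives $N_1<2$, a contradiction.

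Hence $N_1<3$. Then (1) gives $N_2<2$, and both $V_i$ and $|\bar T_i|$ are $O(\rho)$. This proves (a). For (b), the test in question earns its value less $O(\rho^2)$, and it earns at most $\bar T_i+\rho^2$.

Since $N_1\le1+O(\rho)$, the alarm is silent with probability $1-O(\rho^2)$. So the fuse is clear and costs $O(\rho^2)$.

Any legal state is the mean of a mixture of moves of its color. Private tests have value at most $0$ against this mixture. A core test has value $0$ unless the state makes the tested claim. That claim is true by legality, so the opponent plays this core strategy with probability at most $\eta$. The mixture therefore loses at most $O(m\eta/\rho)=O(\rho)$ to tests. The actual mixture of moves gains at most $O(\rho)$ from tests, because $\bar T_i\ge-\rho^2$. This proves (c). ∎

Call a color *present* if $p_k\ge\tau$. By Lemma 4.3(a), its vector $z_k$ satisfies its inequalities up to error $O(\rho/\tau)=O(\tau)$. Every other color has $p_k\|z_k\|_\infty=O(\tau)$.

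We discard the colors that are not present, renormalize, and clip each remaining $z_k$ to the cube. This changes average objectives, and the objectives of bounded vectors, by $O(\tau)$. Each player now mixes over $O(1)$ vectors and either rest or reset.

Let $s$ be the probability that the row move is not rest. We claim that
$$s\ge0.4.\tag{2}$$
Otherwise every column vector has objective at most $0.4+o(1)$, so reset has probability $1-O(\tau)$. Then $e_0$ has objective at least $1-O(\tau)$. However, the average row objective is at most $(1-s)(1-\sigma)+s(1+3\kappa)<1-\sigma/2$. This contradicts Lemma 4.3(c).

The *score* of a row vector is its expected match. The score of a column vector, or of reset, is its expected match conditioned on the row move not being rest. Apart from bonuses, a row vector's objective is its score, and a column vector's objective is $s$ times its score. Bonuses depend on a player's own move only through its color.

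**Lemma 4.4.** If a present color $k$ has $\operatorname{score}(z_k)\ge1-10\sigma$, there is a legal state $u_k$ of that color with
$$\operatorname{score}(u_k)\ge\operatorname{score}(z_k)+\Omega\big(\|z_k-u_k\|_\infty/\Lambda\big)-O(\tau).$$

*Proof.* This is trivial for the color of $e_0$. For other colors, the score is $\sum_{k'}w_{k'}\langle z_k,z_{k'}\rangle$. The sum is over the opponent's colors, inner products use the matched blocks, and the weights are nonnegative with sum at most $1$. Hence
$$\sum w_{k'}\ge1-10\sigma,\qquad\sum w_{k'}\big(1-\langle z_k,z_{k'}\rangle\big)\le10\sigma .$$

Some weight is $\Omega(1)$. For any such weight, both matched blocks have defect $O(\sigma)$. Fix one, and let $f$ be the defect of the corresponding block of $z_k$. Lemma 4.1(d) gives a state $u=u_k$ with
$$h:=\|z_k-u\|_\infty\le\Lambda(f+O(\tau))=O(\Lambda^{-2}).$$
On each block, $\langle u-z_k,u\rangle$ is the defect of that block. Therefore
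$$
\begin{aligned}
\operatorname{score}(u)-\operatorname{score}(z_k)
&=\sum w_{k'}\langle u-z_k,u\rangle-\sum w_{k'}\langle u-z_k,u-z_{k'}\rangle\\
&\ge\Omega(f)-h\sum w_{k'}\big(1-\langle u,z_{k'}\rangle\big)\\
&\ge\Omega(h/\Lambda)-O(\tau)-O(h\Lambda^{-2}).
\end{aligned}
$$
This gives the required inequality.

It remains to prove legality. Suppose first that the player's switch is clear. If $u$ were illegal, its false claim would be tested by a core strategy available to the opponent. Color $k$ contributes $\Omega(\tau)$ to that test. Every block of every color contributes at least $-O(\rho)$, by Lemma 4.3(a). This contradicts Lemma 4.3(b).

If the switch is not clear, its watched event has probability more than $1/5$. The opponent then has a watched leaf color $k'$ with $w_{k'}=\Omega(1)$. As above, $z_{k'}$ is within $O(\Lambda^{-2})$ of a state of that color. The matched blocks of this state and $u$ have inner product $1-O(\Lambda^{-2})$, so they coincide by Lemma 4.1(a).

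For the row player, $u$ is thus the edge at a $B$-leaf and makes no $A$-claim. For the column player, $u$ is an end of the edge at an $A$-leaf and makes no $B$-claim. In both cases $u$ is legal. ∎

Call a color, rest or reset *used* if its probability is at least $\Lambda^{-6}$.

**Lemma 4.5.** We have $\mathrm{OPT}_2\ge s(1-4\sigma)-O(\tau)$. Every used color has a legal state $u_k$ within $O(\Lambda^{-5})$ of $z_k$. After replacing each used $z_k$ by $u_k$ and discarding unused options:

(a) every remaining option has objective at least $\mathrm{OPT}_i-o(\kappa)$;

(b) every remaining state has score $1-O(\sigma)$.

*Proof.* Since $\mathrm{OPT}_1\ge1-\sigma$, Lemma 4.3(c) and (2) show that the row vectors have average score at least $1-2\sigma$. This average is also the average score of the column options.

If a column vector has score at least $1-2\sigma$, Lemma 4.4 gives a legal vertex with score at least $1-3\sigma$. Otherwise reset has score at least $1-2\sigma$. Then $e_0$ has conditional probability at least $1-2\sigma$, and the origin has score at least $1-4\sigma$. This proves the first assertion.

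For either player, a vector with score below $1-10\sigma$ therefore has objective at most $\mathrm{OPT}_i-\Omega(\sigma)$. By Lemma 4.4, every other vector has objective at most
$$\mathrm{OPT}_i-\Omega(\|z_k-u_k\|_\infty/\Lambda)+O(\tau).$$
Rest and reset have objective at most $\mathrm{OPT}_i$. The average is at least $\mathrm{OPT}_i-O(\tau)$, so each used option is within $O(\tau\Lambda^6)=O(\Lambda^{-6})$ of the optimum.

A used color consequently has score at least $1-10\sigma$, and $\|z_k-u_k\|_\infty=O(\Lambda^{-5})$. The replacement changes all scores and objectives by $O(\Lambda^{-5})=o(\kappa)$. ∎

Let $\mathcal E$ and $\mathcal V$ be the remaining sets of edges and vertices.

**Lemma 4.6.** There is a leaf $v$, with edge $e$, such that $\mathcal V=\{v\}$ and $\mathcal E=\{e\}$. All claims of $v$ are true, and $v$ has probability $1-o(1)$.

*Proof.* An incident edge and vertex have match $1$. Any other edge and vertex have match at most $1-1/\Lambda$. Since $\sigma=o(1/\Lambda)$, Lemma 4.5(b) shows that a state of probability $\Omega(1)$ is incident with all of the opponent's remaining states.

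Let $e$ be the most likely edge. Every vertex of $\mathcal V$ is an end of $e$. Such a vertex has true $A$-claims because $e$ is legal, and true $B$-claims because it is itself legal. There are two cases.

*Case 1: reset is unused or $e=e_0$.* Then $e$ has score $1$, so rest is unused. Hence $s=1-o(1)$ and both gears are set. Also $\mathrm{OPT}_2\ge1-o(1)$, so reset is unused.

*Case 2: reset is used and $e\ne e_0$.* Then $\mathrm{OPT}_2\le1/2+o(1)$, so $s\le0.51$ and both gears are clear. Reset has probability $O(\sigma)$, because $e$ has score $1-O(\sigma)$. In this case we reverse all edges for the rest of the proof.

In both cases, the bonuses now refer to the current orientation, up to negligible error. Let $v$ be the most likely vertex. Every edge of $\mathcal E$ is incident with $v$. In Case 2, $v$ is not the origin, and if $e_0$ is incident with $v$, it is the only edge leaving $v$.

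We first observe:

$(\dagger)$ If $e$ enters $v$, its other end is not in $\mathcal V$.

Indeed, $v$ earns $2\kappa$ more than that end against $e$, and at least $1/\Lambda-2\kappa$ more against every other edge of $\mathcal E$. So $(\dagger)$ follows from (2) and Lemma 4.5(a).

Suppose that some edge leaves $v$. By (G1), exactly one leaving edge $e^+$ has only true claims. Let $v^+$ be its other end. By $(\dagger)$, and because vertices of $\mathcal V$ make only true claims, $\mathcal V\subseteq\{v,v^+\}$. Compare $e^+$ with any other edge $e'\in\mathcal E$.

- Against $v$, the edge $e^+$ earns at least $\kappa$ more. If $e'$ enters $v$, this follows from the $2\kappa$ bonus. If $e'$ leaves $v$, it is legal but makes a false claim, which must be a $B$-claim. Then $e^+$ is an $A$-edge and $e'$ is not.
- Against $v^+$, the edge $e^+$ earns at least $1/\Lambda-3\kappa$ more.
- Reset occurs only in Case 2, where $e'\ne e_0$. Against it, $e^+$ earns at most $\kappa$ less, and it has probability $O(\sigma)$.

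Lemma 4.5(a) therefore gives $\mathcal E=\{e^+\}$. But then the legal vertex $v^+$ earns $\Omega(\kappa)$ more than $v$, a contradiction.

So no edge leaves $v$. The origin has a leaving edge in Case 1 and is excluded in Case 2. By (G1), $v$ is a leaf. Its only edge $e$ enters it, so $\mathcal E=\{e\}$, and $(\dagger)$ gives $\mathcal V=\{v\}$. ∎

#### 4.3.4 Proof of Theorem 3.6

*Proof.* Take $v$ and $e$ from Lemma 4.6. In the original profile, the color of $v$ has conditional probability $1-o(1)$, and the color of $e$ has conditional probability at least $0.39$.

Suppose $v$ is a $B$-leaf. Then the row player's switch is set. The claims of $v$ are true, so $y_j>\eta$ for more than $m/2$ indices $j\in[m]$. Because of the switch, each of these core tests is worse than the null test by $\Omega(\Delta)$. In rescaled units, the column player's sum in Lemma 3.3(c) is $\Omega(m\eta)$.

Suppose instead that $v$ is an $A$-leaf. Then the column player's switch is set and the row player's switch is clear. For each of the more than $m/2$ indices $j$ claimed by $e$, the column player's core test $j$ has expected value $\Omega(1)$. By Lemma 4.3(b), this test is unavailable, so $x_j>\eta$. The column player's switch now makes the row player's sum in Lemma 3.3(c) equal to $\Omega(m\eta)$.

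Both conclusions contradict $\epsilon+\eta=o(m\eta)$. Hence the game has no $\epsilon$-constrained $\delta$-far equilibrium. ∎

## 5 Conclusion and Open Problems

The exact-disjointness guarantee of [11] extends to positive overlap with a cube-root loss, up to logarithmic factors in $n$, and the exponent cannot be improved.

Three questions remain. For $\delta\ge1/2$, the overlap at which constant error becomes necessary lies between orders $1/\log^2n$ and $1/\log n$, and we do not know its exact order. Corollary 3.7 does not cover $\eta<n^{-1/c}$, where the bound $O(\eta n)$ eventually becomes the stronger one. Finally, the game of Theorem 3.6 is not constant-sum, and constant-sum games may admit a better exponent.

## Appendix A: Proof of Lemma 4.1

*Proof.* We first describe a vertex by $N=O(m\log m)$ bits, consisting of its layer $t$ and $m$ cells. Cell $j$ contains:

- the letter $w_j$ and one bit for each of its two possible claims;
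- if $t\ge j$, the letter originally written in step $j$, and the number of $a$'s among the first $j$ original letters;
- if $t\ge m+j$, the parity of the number of marks in the first $j$ positions.

Unused fields are zero. Validity is checked by conditions that each involve only $t$ and cells $j-1,j,m$, since cell $m$ gives the majority letter. The color is determined by $t$ and $O(1)$ cells whose addresses depend on $t$. Thus the vertices of a given color or parity are defined by $m^{O(1)}$ forbidden patterns, each on $O(\log m)$ bits.

Crossing an edge changes only the layer field and at most one cell. For each edge color and each parity, there is consequently a decision tree of depth $O(\log m)$ with the following property. Given a vertex of that parity, it either reports that no edge of that color is incident with it, or outputs the XOR of the descriptions of the two ends.

Let $\ell$ be the least power of $4$ that is at least $\log_2m$, and let $d=\lceil\log N/\log\ell\rceil=O(\log m/\log\log m)$. Pad descriptions with zeros, which are also enforced by forbidden patterns. Encode them by the tensor code of Section 2, writing a bit $i$ as $(-1)^i$. Tensor codes are a standard source of local tests [9]; the linear tests we need are verified below.

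Put $M=(4\ell)^d\le4^d\ell N$ and $\Lambda=32^d$. These have the stated sizes, and (a) and (b) follow.

For a pattern $\pi\in\{\pm1\}^I$, let $D_\pi(z)=\sum_{g\in I}(1-\pi_gz_g)$. On sign vectors, this is $0$ if $z$ agrees with $\pi$ and at least $2$ otherwise. Besides $\pm z_g\le1$, impose the following inequalities on each block $z$.

1. For each axis-parallel line $L$ and each $\pi\in\{\pm1\}^L$, fix a nearest codeword $\hat\pi$ of the base code. For every $g\in L$, require
$$1-\hat\pi_gz_g\le16D_\pi(z)/|L| .$$
2. For each forbidden pattern $\pi$, require $D_\pi(z)\ge2$.
3. For an edge color, consider each terminal pattern $\pi$ of the decision tree for this block. If it reports no edge, require $D_\pi(z)\ge2$. Otherwise let $\chi$ encode the reported XOR, let $z'$ be the other block, and require $|z'_g-\chi_gz_g|\le D_\pi(z)$ for every $g$.

All states of the color satisfy these inequalities. For item 1, a base codeword other than $\hat\pi$ differs from $\pi$ in at least a $1/16$ fraction of positions, so the right side is at least $2$. Item 3 uses linearity of the code. There are $m^{O(1)}$ inequalities, and scaling them down by $O(\log m)$ proves (c).

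For (d), the unscaled inequalities hold up to error $\xi'=O(\xi\log m)$. Consider the block of defect $f$. On each line, apply item 1 with $\pi$ equal to the sign pattern of $z$. This gives
$$1-|z_g|\le1-\hat\pi_gz_g\le\frac{16}{|L|}\sum_{g'\in L}(1-|z_{g'}|)+\xi'.\tag{3}$$
Iterating in the $d$ directions yields
$$\max_g(1-|z_g|)\le h:=16^d(f+\xi')=o(1/\log m).$$
The right side of (3) is therefore less than $1$. So the signs of $z$ agree with $\hat\pi$ on every line and form a tensor codeword.

Any pattern of $O(\log m)$ bits that agrees with this codeword has $D_\pi(z)=O(h\log m)=o(1)$. Item 2 thus shows that the codeword is a vertex of the required color or parity. For an edge color, item 3 shows that the required edge exists and that the other block is within $O(h\log m)$ of its other end. Finally,
$$O(h\log m)=O\big(16^d\log^2m\,(f+\xi)\big)\le\Lambda(f+\xi)$$
for large $m$. ∎

## Appendix B: Diagonally Modified Games

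The error bound $6\eta$ in [11] is derived for $\eta=n/H$, under the assumption that replacing all diagonal payoffs by $-H$ gives a game with no fully mixed Nash equilibrium. Positive $\delta$ corresponds to $H>n$.

**Proposition B.1.** If $H>n$, the modified game always has a fully mixed Nash equilibrium.

*Proof.* Let $R'$ be the modified row matrix, and let $y$ be a symmetric equilibrium of $(R',R'^T)$, which exists by [2]. If some $y_i=0$, then row $i$ has nonnegative payoff. Every $j$ in the support of $y$ then satisfies $0\le(R'y)_j\le1-Hy_j$. This gives $\sum_jy_j\le n/H<1$, which is impossible.

So $y$ is fully mixed and makes the row player indifferent among all rows. The same argument, applied to the transpose of the modified column matrix, gives a fully mixed $x$ that makes the column player indifferent. Then $(x,y)$ is a fully mixed Nash equilibrium. ∎
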